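\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand\proofof[1]{{\medskip\noindent\em Proof of #1.\quad}}
\def\eproof{{\mbox{}\hfill\qed}\medskip}

\def\R{{\mathbb{R}}}
\def\Z{{\mathbb{Z}}}
\def\bE{\mathop{\mathbb{E}}}
\def\Oh{{\mathcal O}}
\def\cB{{\mathcal B}}
\def\cE{{\mathcal E}}
\def\cc{{\boldsymbol c}}
\def\ci{{\boldsymbol c}^{\dagger}}
\def\Id{\mathsf{Id}}
\def\tr{\mathop{\mathrm{tr}}}
\def\dd{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\RelError{\mathsf{RelError}}
\def\LoP{\mathsf{LoP}}
\def\emac{\varepsilon_{\mathsf{mach}}}

\begin{document}

\title{\bf A topological obstruction to componentwise accurate
inversion of sparse matrices by in-place elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
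{\footnotesize {\bf Abstract.\quad}
Cheung and Cucker proved that, in the smoothed sense, the inverse of a
sparse matrix is a componentwise well-conditioned function of the
matrix. We ask whether rows and columns can always be ordered so that
it is also a well-conditioned function of the triangular factors. They
cannot. For $n=8m^5$ with $m$ large, we exhibit a real $n\times n$
matrix, with at most 21 nonzero entries per row and spectral condition
number at most 9, for which the componentwise condition number with
respect to the factors is at least $\exp(cn^{1/5})$ under every
ordering. With high probability this survives zero-preserving Gaussian
noise of any variance below an absolute constant. The cause is a
winding number. For each $\delta>0$, similar matrices give a stretched
exponential bound for all linear straight-line solvers of polynomial
length with at most $n^{1-\delta}$ spare registers. With $n$ spare
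registers the obstruction disappears.}
\end{quote}

\section{Introduction}

To invert a matrix $A$ by Gaussian elimination one chooses permutation
matrices $\Pi,\Pi'$, factors $\Pi A\Pi'=LU$, and solves two triangular
systems for each column of the identity. After the factorization the
algorithm never looks at $A$ again. Its accuracy therefore depends on
how well $L$ and $U$ determine $A^{-1}$. If $A$ is sparse, the entries of
$A^{-1}$ often range over many orders of magnitude, and a normwise error
bound says nothing about the small ones.

The matrix $A$ itself usually determines all of them very well. Fix a
pattern $S\subseteq\{1,\ldots,n\}^2$ supporting some invertible matrix,
and a matrix $\bar A$ supported on $S$ with
$\|\bar A\|_{\max}:=\max|\bar a_{ij}|\le1$. Write
$A\sim N_S(\bar A,\sigma^2\Id)$ if $A$ results from adding independent
$N(0,\sigma^2)$ variables to the entries of $\bar A$ in $S$. Extending
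their average analysis~\cite{ChC09}, D.~Cheung and
F.~Cucker~\cite[Theorem~3]{ChC13} showed that the componentwise
condition number $\ci(A)$ of the map $A\mapsto A^{-1}$ satisfies
\begin{equation}\label{eq:CC}
 \bE\ln\ci(A)\le\ln\frac{1+\sigma}{\sigma}+2\ln(n|S|)+2.65 .
\end{equation}
They obtained similar bounds for determinants and for linear systems.
All three hold for every pattern. The consequence they drew for an
algorithm, a loss of only $\Oh(\log n)$ digits, concerns triangular
systems, where there is nothing to factor.

One cannot expect the usual pivoting rule to extend this to other
patterns, since partial pivoting fails on certain sparse
matrices~\cite{Wright}. But such examples defeat a rule, and there are
reasons to hope that some ordering always works. R.~Skeel~\cite{Skeel79}
found the scaling which suits elimination on a given system $Ax=b$.
R.~Shah and J.~Urschel~\cite{ShUr} showed that every nonsingular matrix
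has a row order with polynomial growth. Together these ideas do yield a
good ordering for the determinant and for a single linear system, as we
verify in Section~\ref{sec:pos}. This leaves the third problem.
\begin{quote}
{\sl Can the rows and columns of a smoothed sparse matrix be ordered so
that its triangular factors determine the entries of the inverse about
as well as the matrix does?}
\end{quote}

We show that in general they cannot. Let $\ci(L,U)$ denote the
componentwise condition number of the map $(L,U)\mapsto U^{-1}L^{-1}$,
where $L$ is unit lower triangular and $U$ is upper triangular.

\begin{theorem}\label{thm:LU}
There are absolute constants $c,\sigma_0>0$ with the following property.
For all large $m$ and $n=8m^5$ there is an explicit
$\bar A\in\R^{n\times n}$, with $\|\bar A\|_{\max}=1$ and
$\|\bar A\|_2\|\bar A^{-1}\|_2\le9$, whose support $S$ has at most $21$
elements in each row. If $0\le\sigma\le\sigma_0$ and
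$A\sim N_S(\bar A,\sigma^2\Id)$ then, with probability at least $1-1/n$,
every factorization $\Pi A\Pi'=LU$ satisfies
$$
   \ci(L,U)\ge\exp(c\,n^{1/5}).
$$
\end{theorem}

The ordering may depend on the perturbed matrix in any way. For fixed
$\sigma>0$ the same matrices have $\bE\ln\ci(A)=\Oh(\log n)$,
by~\eqref{eq:CC}.

To express this in digits we use the standard model of rounding. Each
arithmetic operation returns its exact result times $1+\delta$, where
$\delta$ is any number with $|\delta|\le\emac$. Let $\RelError$ be the
supremum, over these choices, of the largest relative error in a
component of the output. The loss of precision is
$\LoP:=\log_{10}(\RelError/\emac)$. Like the impossibility results
in~\cite{DDHK}, our lower bound concerns the worst case of this model,
and not the errors made by a particular machine.

\begin{corollary}\label{cor:LU}
Let $A$ be as in Theorem~\ref{thm:LU}. Compute $A^{-1}$ by factoring $A$
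once and applying forward and back substitution to the columns of the
identity. With probability at least $1-1/n$, for every ordering for
which the factorization exists and every $\emac\in(0,1)$,
$$
   \LoP\ge c'n^{1/5},
$$
where $c'>0$ is an absolute constant.
\end{corollary}

Triangularity plays no role in the proof. Our main result,
Theorem~\ref{thm:main}, treats any sequence of $T$ scalings and additions
of multiples that turns every $b$ into $A^{-1}b$ using $n+s$ registers.
This includes Gauss--Jordan elimination and the Householder and Givens
solvers. For each $d=5,9,13,\ldots$ we give a family of matrices on which,
for small $\sigma$ and with high probability, the largest of $n$, $T$ and
the condition number of the sequence is at least
$$
   \exp\big(c_d\,n^{1/d}(s+1)^{-1/(d-1)}\big).
$$
Hence, for programs of polynomial length, $n^{1-\delta}$ spare registers
do not suffice on all patterns, whatever the fixed $\delta>0$. In
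contrast, one step of iterative refinement~\cite{Skeel80} uses $n$ spare
registers and has condition number $\ci(A)$.

The idea is the following. At each moment of the computation the
registers split $A^{-1}$ into a sum of matrices of rank one. At the start
these are its columns, and at the end its rows. We take $A$ to couple
neighbouring sites of a $d$-dimensional grid, with an inverse that decays
exponentially. If the computation is well-conditioned then every summand
stays concentrated near some site. To such a splitting we attach a
number that can be read off near almost any site, with almost the same
result. One instruction alters only two summands, so it hardly changes
this number. But the number is zero for the columns and, for our
matrices, far from zero for the rows.

We know of no earlier lower bound of this kind that holds for all
orderings. Upper bounds for the errors of the usual inversion methods,
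in terms of the factors, are in~\cite{DuHi}, and entrywise accurate
inversion is known for diagonally dominant $M$-matrices~\cite{GNY}. The
practice of detecting instability through the condition of the later
stages of an algorithm is developed in~\cite{Bornemann}. For matrices
indexed by $\Z$, conditions under which triangular factors inherit
off-diagonal decay are given in~\cite{KSW}. The one-dimensional winding
number is no obstacle to factoring, since a permutation can carry it
(cf.~\cite{LiSt}).

Several of our tools come from mathematical physics. The matrix $\bar A$
is the Wilson--Dirac operator, whose winding number was computed
in~\cite{GJK}. Our number is a version of the odd Chern number~\cite{PSB},
written as a simplicial cycle in the manner of
A.~Kitaev~\cite[Appendix~C]{Kitaev}. Such invariants are known to prevent
a local unitary operator from being generated by a local
Hamiltonian~\cite{LCHR}. The decay of the perturbed inverse comes from
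the fractional moment method~\cite{AM,Aizenman}. What is new here is the
link with rounding errors, together with an invariance argument that
tolerates singular steps, spare registers and very large constants in
the decay bounds.

\section{Preliminaries}

\subsection{Componentwise condition numbers}

Absolute values of matrices, and inequalities between them, are meant
entrywise. For a map $F$ differentiable at $a$ we put
\begin{equation}\label{def:c}
  \cc^F(a):=\max_j\frac{\sum_i|a_i\,\partial_iF_j(a)|}{|F_j(a)|},
\end{equation}
with $0/0=0$ and $t/0=\infty$ for $t>0$. This equals the condition number
of~\cite{ChC13} when no $F_j(a)$ vanishes, and never exceeds it. Writing
$\Gamma=(\gamma_{kl})=A^{-1}$ and $x=\Gamma b$, we get for inversion and
for linear systems
$$
 \ci(A)=\max_{k,l}\frac{(|\Gamma||A||\Gamma|)_{kl}}{|\gamma_{kl}|},
 \qquad
 \cc(A,b)=\max_k\frac{(|\Gamma||A||x|+|\Gamma||b|)_k}{|x_k|}.
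$$

\subsection{Elimination schemes}

An {\em elimination scheme} $\cE$ of {\em length} $T$ with $s$ {\em spare
registers} acts on registers $x_1,\ldots,x_{n+s}$. Initially $n$
designated registers hold the components of a vector $b$, and the others
hold zero. For $t=1,\ldots,T$ it executes an instruction
$$
   x_i\leftarrow\alpha_tx_i
   \qquad\mbox{or}\qquad
   x_i\leftarrow x_i+\alpha_tx_j\quad(j\ne i).
$$
Then the output is read from $n$ designated registers, in a designated
order. The instructions and the real constants $\alpha_t$, which may be
zero, do not depend on $b$. So the output is $\Phi b$, where
\begin{equation}\label{eq:Phi}
   \Phi=YE_T\cdots E_1X .
\end{equation}
Here $E_t$ is the matrix of the $t$th instruction, and each of $X$ and
$Y^\top$ consists of $n$ distinct columns of the identity of order $n+s$.
We say that $\cE$ {\em computes} $\Phi$. Its condition number $\cc(\cE)$
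is that of the map $(\alpha_1,\ldots,\alpha_T)\mapsto\Phi$. When it is
finite,
\begin{equation}\label{eq:cE}
   \sum_{t=1}^T|\alpha_t\,\partial_t\Phi|\le\cc(\cE)\,|\Phi| .
\end{equation}
Rounding the product in the $t$th instruction amounts to a relative
change in $\alpha_t$. Thus $\cc(\cE)$ measures errors that arise even if
the constants are known exactly.

\subsection{A family of sparse matrices}\label{sec:family}

Fix $d\ge5$ with $d\equiv1\pmod4$, and let $q=2^{d-2}$. From now on $c$
and $C$ denote positive constants that depend only on $d$ and may change
from line to line. With
$\mathsf X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and
$\mathsf Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$,
define $q\times q$ matrices
\begin{gather*}
 J_j=\mathsf Z^{\otimes(j-1)}\otimes\mathsf X\otimes
 \Id_2^{\otimes(d-2-j)}\qquad(1\le j\le d-2),\\
 J_{d-1}=\mathsf Z^{\otimes(d-2)},\qquad J_d=J_1\cdots J_{d-1}.
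\end{gather*}
These are symmetric signed permutation matrices which anticommute in
pairs. For $J_d$ this uses that $(d-1)(d-2)/2$ is even and $d-2$ is odd.
In particular $J_j^2=\Id$ and $J_1\cdots J_d=\Id$.

Let $m\ge3$ and $n=qm^d$. The elements of $\Lambda=\{0,\ldots,m-1\}^d$
are called {\em sites}. For $v\in\Z^d$ we write $|v|$ for the sup norm,
and we let $\rho$ be the distance it induces on
$\Lambda\simeq(\Z/m\Z)^d$. Rows and columns of $n\times n$ matrices are
indexed by $\Lambda\times\{1,\ldots,q\}$. Inside $\rho$, an index stands
for its site. The $q\times q$ block of a matrix $B$ at the sites $z,z'$ is
denoted $B(z,z')$.

Define $a:\Z^d\to\R^{q\times q}$ by
$$
  a(0)=\Id,\qquad a(\pm e_j)=-\frac{\Id\mp J_j}{2(d-1)},\qquad
  a(v)=0\ \mbox{ otherwise},
$$
and let $\bar A(z,z')=\sum_{v\equiv z'-z}a(v)$, with congruence modulo
$m$. Let $S$ be the support of $\bar A$. Then $\|\bar A\|_{\max}=1$, each
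row of $S$ has at most $4d+1$ elements, and $\rho(i,j)\le1$ for
$(i,j)\in S$.

For $u=(u_0,\ldots,u_d)\in\R^{d+1}$ put
$W(u)=u_0\Id+\ii\sum_ju_jJ_j$, so that $W(u)^*W(u)=\|u\|_2^2\,\Id$. The
symbol of $\bar A$ is
$$
 \hat a(\theta):=\sum_va(v)e^{\ii\theta\cdot v}=\frac{W(u(\theta))}{d-1},
$$
where
$$
 u(\theta)=\Big(d-1-\sum_j\cos\theta_j,\ \sin\theta_1,\ldots,\sin\theta_d\Big).
$$
Expanding the squares gives
$$
 \|u(\theta)\|_2^2=1+2\sum_{i<j}(1-\cos\theta_i)(1-\cos\theta_j)
 \in[1,(2d-1)^2].
$$
The discrete Fourier transform makes $\bar A$ block diagonal, with values
of $\hat a$ as blocks. Hence $\|\bar A\|_2\|\bar A^{-1}\|_2\le2d-1$.

The function $\hat g=\hat a^{-1}$ is real analytic. So there is $\mu>0$,
depending only on $d$ and fixed from now on, such that its Fourier
coefficients satisfy
\begin{equation}\label{eq:g}
   \|g(v)\|_{\max}\le Ce^{-16\mu|v|}.
\end{equation}
For $\bar\Gamma=\bar A^{-1}$ it follows that
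\begin{equation}\label{eq:Gbar}
  \bar\Gamma(z,z')=\sum_{v\equiv z'-z}g(v),
  \qquad |\bar\gamma_{kl}|\le Ce^{-8\mu\rho(k,l)}.
\end{equation}
We measure decay with the norm
$$
   \|B\|_*:=n\max_{k,l}|b_{kl}|\,e^{4\mu\rho(k,l)},
$$
which is submultiplicative by the triangle inequality for $\rho$.

\section{Preliminary results}

We need two facts about $\bar A$. The first is that its inverse still
decays after a perturbation. As $\sigma$ does not tend to zero with $n$,
some entries of the perturbation are large and a Neumann series is not
available. We follow instead the argument of~\cite{Aizenman}.

\begin{proposition}\label{prop:decay}
There is $\sigma_0\in(0,1]$, depending only on $d$, such that the
following holds. Let $0\le\sigma\le\sigma_0$ and $S'\subseteq S$. Let
$B=\bar A+\sigma\sum_{(i,j)\in S'}\xi_{ij}e_ie_j^\top$, with independent
standard Gaussians $\xi_{ij}$. With probability at least $1-Cn^{-2}$, the
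matrix $B$ is invertible and $\|B\|_*,\|B^{-1}\|_*\le n^{17}$.
\end{proposition}

\begin{lemma}\label{lem:gauss}
Let $\xi$ be a standard Gaussian.
\begin{enumerate}
\item[(i)] If $(\lambda,\eta)\in\R^2\setminus\{0\}$ and $|p|\le3/4$, then
$\bE|\lambda\xi+\eta|^p\le C(\lambda^2+\eta^2)^{p/2}$.
\item[(ii)] If $\phi$ is a quotient of two real affine functions, then
$\bE|\xi\phi(\xi)|^{1/4}\le C\bE|\phi(\xi)|^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\lambda^2+\eta^2=1$. The cases $p\ge0$ and $\lambda=0$
are clear. Otherwise it suffices to bound the density of
$\lambda\xi+\eta$ on $[-\frac12,\frac12]$. If $|\lambda|\ge\frac12$ this
density is at most $1$. If $|\lambda|<\frac12$ then $|\eta|>\frac56$, and
the density is at most $|\lambda|^{-1}e^{-1/(18\lambda^2)}\le C$ there.

(ii) We may assume $\phi\ne0$ and, after multiplying $\phi$ by a constant,
that numerator and denominator have coefficient vectors of length one.
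By (i) and H\"older's inequality with three equal exponents,
$\bE|\xi\phi|^{1/4}\le C$ and $\bE|\phi|^{-1/4}\le C$. By Cauchy--Schwarz,
$1\le\bE|\phi|^{1/4}\,\bE|\phi|^{-1/4}$. So $\bE|\phi|^{1/4}\ge1/C$.
\end{proof}

\proofof{Proposition~\ref{prop:decay}}
The determinant of $B$ is affine in each $\xi_{ij}$ and does not vanish at
$\xi=0$. So $B$ is almost surely invertible. Lemma~\ref{lem:gauss}(i)
gives $\bE|\lambda\xi+\eta|^{-1/2}\le C|\eta|^{-1/2}$. Applying this to one
variable at a time we get
$$
  \bE|\det B|^{-1/2}\le C^{|S'|}|\det\bar A|^{-1/2}<\infty .
$$
Fix $l$ and let $v_k=\bE|(B^{-1})_{kl}|^{1/4}$. By Cramer's rule and
Cauchy--Schwarz, every $v_k$ is finite.

Now use $B^{-1}=\bar\Gamma-\bar\Gamma(B-\bar A)B^{-1}$ and the
subadditivity of $t\mapsto t^{1/4}$. With the other variables fixed,
$(B^{-1})_{jl}$ is a quotient of affine functions of $\xi_{ij}$. So
Lemma~\ref{lem:gauss}(ii) and~\eqref{eq:Gbar} give
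$$
  v_k\le Ce^{-2\mu\rho(k,l)}
  +C\sigma^{1/4}\sum_{(i,j)\in S}e^{-2\mu\rho(k,i)}v_j .
$$
Let $V=\max_ke^{\mu\rho(k,l)}v_k$. For $(i,j)\in S$ we have
$\rho(k,l)\le\rho(k,i)+1+\rho(j,l)$, and
$\sum_{(i,j)\in S}e^{-\mu\rho(k,i)}\le C$. Therefore
$V\le C+C\sigma^{1/4}V$. Since $V$ is finite, for $\sigma_0$ small enough
we obtain
$$
   \bE|(B^{-1})_{kl}|^{1/4}\le Ce^{-\mu\rho(k,l)}.
$$
The same bound is obvious for the entries of $B$. By Markov's inequality,
the $(k,l)$ entry of either matrix exceeds $n^{16}e^{-4\mu\rho(k,l)}$ in
absolute value with probability at most $Cn^{-4}$. A union bound finishes
the proof.
\eproof

The second fact is that the symbol of $\bar A$ winds. The computation is
classical (cf.~\cite{GJK}). We include it in the form we need. Define
\begin{equation}\label{eq:nu}
 \nu:=\frac1{d!}\sum_{v_1,\ldots,v_d\in\Z^d}\det(v_1,\ldots,v_d)\,
 \tr\big(g(v_1)a(v_2)g(v_3)\cdots g(v_d)\,a(-v_1-\cdots-v_d)\big),
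\end{equation}
where $g$ and $a$ alternate. The series converges absolutely and depends
only on~$d$.

\begin{proposition}\label{prop:nu}
We have $\nu\ne0$.
\end{proposition}

\begin{proof}
Inserting Fourier series and integrating term by term gives
$$
  d!\,(2\pi\ii)^d\,\nu=\int_{(\R/2\pi\Z)^d}
  \tr\big(\dd\hat g\wedge\dd\hat a\wedge\dd\hat g\wedge\cdots\wedge
  \dd\hat g\;\hat a\big).
$$
Let $\varpi=\hat a^{-1}\dd\hat a$. Then
$\dd\hat g\wedge\dd\hat a=-\varpi^2$ and $\dd\hat g\;\hat a=-\varpi$, so
the integrand is $\pm\tr\varpi^d$. Up to sign, this is the pull-back under
$\theta\mapsto u(\theta)$ of the form $\Xi=\tr(W^{-1}\dd W)^d$ on
$\R^{d+1}\setminus\{0\}$. The form $\Xi$ is closed, since
$\dd\Xi=-\tr(W^{-1}\dd W)^{d+1}$ and an even power of a matrix of
one-forms has trace zero. Our integral is therefore
$\pm\deg(u/\|u\|_2)\int_{\mathbb S^d}\Xi$.

With $R=\exp(\ii tJ_j/2)$ we have $RW(u)R=W(u')$, where $u'$ is $u$
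rotated by the angle $t$ in the $(u_0,u_j)$ plane. These rotations thus
preserve $\Xi$, and they generate $SO(d+1)$. So on $\mathbb S^d$ the form
$\Xi$ is a constant multiple of the volume form. At $(1,0,\ldots,0)$ its
restriction to the sphere is
$$
  \tr\Big(\ii\sum_jJ_j\,\dd u_j\Big)^d
  =\ii^d\,d!\,q\;\dd u_1\wedge\cdots\wedge\dd u_d\ne0 .
$$
Finally, $u/\|u\|_2=(-1,0,\ldots,0)$ requires every $\theta_j$ to be $0$ or
$\pi$ and $u_0<0$. This forces $\theta=0$, which is a regular point. So
the degree is $\pm1$.
\end{proof}

\section{Splittings of the inverse}\label{sec:split}

This section is deterministic. Fix a real $\Theta\ge2n$ and integers
$s\ge0$, $\ell\ge1$ with
\begin{equation}\label{eq:ell}
   (s+1)\Big(\frac{\ell}{m}\Big)^{d-1}\le(100d)^{-d}.
\end{equation}
In particular $s\le n$ and $\ell\le m/(100d)$. A number, or a matrix, is
{\em negligible} if its entries are bounded by $\Theta^Ce^{-\mu\ell}$ in
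absolute value, with $C$ depending only on $d$. We write $u\approx v$ when
$u-v$ is negligible. The property is preserved by sums of $\Theta^C$ terms
and by multiplication by factors bounded by $\Theta^C$.

Let $A$ be any matrix, with inverse $\Gamma$, such that
$\|A\|_*,\|\Gamma\|_*\le\Theta$. A {\em term} consists of a column $h$, a
row $f$ and a site $p$, its {\em position}, such that
\begin{equation}\label{eq:term}
   |h_k|,\ |f_k|\le\Theta e^{-\mu\rho(k,p)}\qquad\mbox{for all $k$.}
\end{equation}
A {\em splitting} is a family of at most $n+s$ terms $(h_r,f_r,p_r)$ with
$\sum_rh_rf_r=\Gamma$. The {\em column splitting} has the $n$ terms
$(\Gamma e_k,e_k^\top)$ and the {\em row splitting} has the $n$ terms
$(e_k,e_k^\top\Gamma)$, each positioned at the site of $k$. Two splittings
differ by a {\em move} if one arises from the other by removing at most
two terms and inserting at most two.

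We next define the number attached to a splitting. Let $P_z$ be the
coordinate projection onto the indices at the site $z$, and let
$Q_z=\sum_{r:\,p_r=z}Ah_rf_r$. Then
\begin{equation}\label{eq:unity}
   \sum_{z\in\Lambda}P_z=\sum_{z\in\Lambda}Q_z=\Id .
\end{equation}
From~\eqref{eq:term} we get $|(Ah_r)_k|\le\Theta^2e^{-\mu\rho(k,p_r)}$, and
hence
\begin{equation}\label{eq:local}
  |(Q_z)_{kl}|\le\Theta^4e^{-\mu\rho(k,z)-\mu\rho(l,z)},\qquad
  |f_rAh_{r'}|\le\Theta^4e^{-\mu\rho(p_r,p_{r'})}.
\end{equation}
For $\mathbf z=(z_0,\ldots,z_d)\in\Lambda^{d+1}$ put
$$
  \tau(\mathbf z)=\tr\big(Q_{z_0}P_{z_1}Q_{z_2}P_{z_3}\cdots
  Q_{z_{d-1}}P_{z_d}\big).
$$

Fix a smooth $\beta\ge0$, supported in $[-1,1]$, with
$\sum_{k\in\Z}\beta(t-k)=1$ for all $t$. Then $\int\beta=1$. For $y\in\Z^d$
and $\mathbf z\in(\Z^d)^{d+1}$ let
$$
  \omega_y=\prod_{j=1}^d\beta(x_j-y_j)\;\dd x_1\wedge\cdots\wedge\dd x_d,
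  \qquad \chi_y(\mathbf z)=\int_{[\mathbf z]}\omega_y ,
$$
where $[\mathbf z]$ is the oriented affine simplex in $\R^d$ with vertices
$z_0,\ldots,z_d$. We have $|\chi_y|\le1$, and $\chi_y(\mathbf z)=0$ unless
the simplex meets $y+[-1,1]^d$.

Let $\Omega=\Lambda\cap[m/4,3m/4]^d$, a cube with at least $m/3$ sites on
each side. For $y\in\Omega$ let
$\cB_y=\{z\in\Lambda\mid\rho(z,y)\le3d\ell\}$. These cubes do not wrap
around the torus, and on the union of two neighbouring ones $\rho$ is the
ordinary sup distance. The {\em charge} of the splitting at $y$ is
$$
   \iota_y:=\sum_{\mathbf z\in\cB_y^{d+1}}\chi_y(\mathbf z)\,\tau(\mathbf z).
$$
It involves only the terms positioned in $\cB_y$.

For the column splitting $Q_z=P_z$. Then $\tau(\mathbf z)=0$ unless all the
$z_b$ coincide, and so all charges are zero. For the row splitting
$Q_z=AP_z\Gamma$, and the charge is
\begin{equation}\label{eq:iotaA}
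 \iota_y(A):=\sum_{\mathbf z\in\cB_y^{d+1}}\chi_y(\mathbf z)
 \tr\big(\Gamma(z_0,z_1)A(z_1,z_2)\cdots\Gamma(z_{d-1},z_d)A(z_d,z_0)\big).
\end{equation}
The goal of this section is the following.

\begin{proposition}\label{prop:inv}
If the row splitting can be reached from the column splitting by at most
$\Theta$ moves, then $\iota_y(A)\approx0$ for all $y\in\Omega$.
\end{proposition}

For a splitting with exactly $n$ terms, the $Q_z$ annihilate one another.
The first lemma says that $s$ extra terms can spoil this only around $s$
places. Let $\Delta$ be the matrix with entries
$\Delta_{rr'}=\delta_{rr'}-f_rAh_{r'}$. Call the term $r$ {\em defective}
if $|\Delta_{rr'}|>\Theta^5e^{-\mu\ell}$ for some $r'$.

\begin{lemma}\label{lem:defect}
In a splitting with $n+s'$ terms, the positions of the defective terms are
covered by $s'$ balls of radius $2\ell$. In particular, the row splitting
has no defective term.
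\end{lemma}

\begin{proof}
Let $H$ have columns $h_r$ and let $F$ have rows $f_r$. Since $HF=\Gamma$,
the matrix $FAH$ is idempotent with trace $n$. So $\Delta=\Id-FAH$ has rank
$s'$.

Suppose that $r_0,\ldots,r_{s'}$ are defective, with positions at pairwise
distances greater than $2\ell$. Choose $r'_i$ with
$|\Delta_{r_ir'_i}|>\Theta^5e^{-\mu\ell}$. By~\eqref{eq:local} the positions
of $r_i$ and $r'_i$ are within distance $\ell$. For $i\ne j$ those of $r_i$
and $r'_j$ are then more than $\ell$ apart, so
$|\Delta_{r_ir'_j}|\le\Theta^4e^{-\mu\ell}$. As $s'\le\Theta$, the matrix
$(\Delta_{r_ir'_j})_{i,j}$ is strictly diagonally dominant. It has rank
$s'+1$, a contradiction. A maximal family of defective terms at pairwise
distances greater than $2\ell$ therefore has at most $s'$ members, and
their positions serve as centres.
\end{proof}

Call $y\in\Omega$ {\em clean} if no defective term is positioned in $\cB_y$.

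\begin{lemma}\label{lem:stokes}
If $y$ and $y'=y+e_j$ are clean, then $\iota_y\approx\iota_{y'}$.
\end{lemma}

\begin{proof}
Call a tuple of sites {\em short} if its $\rho$-diameter is at most
$d\ell$. If $\mathbf z\in\Lambda^{d+1}$ is not short, two consecutive
entries are more than $\ell$ apart, and $\tau(\mathbf z)\approx0$
by~\eqref{eq:local}. Let $\cB=\cB_y\cup\cB_{y'}$. A short tuple in
$\cB^{d+1}$ with $\chi_y(\mathbf z)\ne0$ lies in $\cB_y^{d+1}$, and likewise
for $y'$. Hence
$$
  \iota_y-\iota_{y'}\approx\sum_{\mathbf z\in\cB^{d+1}}
  \big(\chi_y(\mathbf z)-\chi_{y'}(\mathbf z)\big)\tau(\mathbf z).
$$
We have $\omega_y-\omega_{y'}=\dd\zeta$ for the form
$$
 \zeta=(-1)^{j-1}\bigg(\int_{x_j-y_j-1}^{x_j-y_j}\beta\bigg)
 \prod_{i\ne j}\beta(x_i-y_i)\;\bigwedge_{i\ne j}\dd x_i ,
$$
which is supported in $y+[-2,2]^d$. Let $\mathbf z^b$ be $\mathbf z$ with
$z_b$ omitted, and let $\psi(\mathbf z^b)=\int_{[\mathbf z^b]}\zeta$. Then
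$|\psi|\le1$ and, by Stokes' theorem,
$$
  \iota_y-\iota_{y'}\approx\sum_{b=0}^d(-1)^b
  \sum_{\mathbf z^b\in\cB^d}\psi(\mathbf z^b)\sum_{z_b\in\cB}\tau(\mathbf z).
$$
Fix $b$ and $\mathbf z^b$ with $\psi(\mathbf z^b)\ne0$. It suffices to show
that the innermost sum is negligible.

If $z_b\in\Lambda$ completes $\mathbf z^b$ to a short tuple, then the
entries of $\mathbf z^b$ are within $d\ell+2$ of $y$, and $z_b$ is within
$2d\ell+2\le3d\ell$ of $y$. So, up to a negligible error, we may let $z_b$
range over all of $\Lambda$. By~\eqref{eq:unity} this removes the $b$th
factor from the trace. The two factors cyclically adjacent to it become
neighbours. Their product is $P_zP_{z'}$ or $Q_zQ_{z'}$, where
$z=z_{b-1}$ and $z'=z_{b+1}$, with subscripts modulo $d+1$. These
subscripts are different because $d\ge3$. Moreover $z\ne z'$, since the
integral of $\zeta$ over a simplex with a repeated vertex is zero. Thus
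$P_zP_{z'}=0$, while
$$
   Q_zQ_{z'}=-\sum_{r:\,p_r=z}\ \sum_{r':\,p_{r'}=z'}
   \Delta_{rr'}\,Ah_rf_{r'}\approx0
$$
because no term positioned at $z\in\cB$ is defective. The remaining factors
have entries bounded by $\Theta^4$, so the trace is negligible.
\end{proof}

Applied to the row splitting, the two lemmas give
\begin{equation}\label{eq:const}
   \iota_y(A)\approx\iota_{y'}(A)\qquad\mbox{for all $y,y'\in\Omega$.}
\end{equation}

\proofof{Proposition~\ref{prop:inv}}
Consider first a single splitting. By Lemma~\ref{lem:defect}, the sites of
$\Omega$ that are not clean lie in $s$ balls of radius $(3d+2)\ell$. On such
a ball each coordinate takes at most $8d\ell$ values. Choose
$y,y'\in\Omega$ independently and uniformly, and join them by the lattice
path that corrects the first coordinate, then the second, and so on. Along
each of its $d$ legs, the $d-1$ constant coordinates are independent and
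uniform on at least $m/3$ values. By~\eqref{eq:ell}, the path contains a
site that is not clean with probability at most
$$
   s\,d\,\Big(\frac{24d\ell}{m}\Big)^{d-1}\le\frac1{10}.
$$
So some site is joined by clean paths to at least nine tenths of $\Omega$.
By Lemma~\ref{lem:stokes}, any two charges on this set differ negligibly.

Let $\iota^t_y$ be the charge after $t$ moves, and let $\Omega_t$ be the set
just found for that splitting. The $t$th move involves at most four
positions. So $\iota^t_y=\iota^{t-1}_y$ for all but at most
$4(8d\ell)^d<|\Omega|/2$ sites $y$. In particular this equality holds at
some $y_t\in\Omega_{t-1}\cap\Omega_t$. Taking any $y_0\in\Omega_0$ we get
$$
   \iota^t_{y_t}=\iota^{t-1}_{y_t}\approx\iota^{t-1}_{y_{t-1}}
   \qquad(t\ge1),
$$
with an error bound that does not depend on $t$. We have
$\iota^0_{y_0}=0$, and there are at most $\Theta$ moves. So the charge of
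the row splitting is negligible at one site and, by~\eqref{eq:const}, at
all of them.
\eproof

\section{Matrix inversion}

We can now prove our main result. It also covers schemes that compute
only a close approximation of the inverse.

\begin{theorem}\label{thm:main}
Let $d\ge5$ with $d\equiv1\pmod4$. There are $c,\sigma_0,m_0>0$, depending
only on $d$, such that the following holds. Let $m\ge m_0$, let
$n,\bar A,S$ be as in Section~\ref{sec:family}, let
$0\le\sigma\le\sigma_0$, and let $A\sim N_S(\bar A,\sigma^2\Id)$. With
probability at least $1-1/n$, the matrix $A$ is invertible and every
elimination scheme $\cE$ that computes a matrix $\Phi$ with
$|\Phi-A^{-1}|\le n^{-30d}|A^{-1}|$ satisfies
$$
   \max\{\cc(\cE),\,T,\,n\}\ \ge\
   \exp\bigg(\frac{c\,n^{1/d}}{(s+1)^{1/(d-1)}}\bigg),
$$
where $T$ is its length and $s$ its number of spare registers.
\end{theorem}

The next two lemmas use the notation of Section~\ref{sec:split}. The first
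turns a well-conditioned scheme into a sequence of moves.

\begin{lemma}\label{lem:moves}
Let $\cE$ compute $\Gamma=A^{-1}$, with length $T$ and $s$ spare registers.
Assume $\|A\|_*\le\Theta$ and $(1+\cc(\cE))\|\Gamma\|_*\le\Theta$. Then the
row splitting can be reached from the column splitting by at most $T+n$
moves.
\end{lemma}

\begin{proof}
We first check that any matrix $M$ of rank one with $\|M\|_*\le\Theta$ comes
from a term. Write $M=hf$ with $\|h\|_\infty=\|f\|_\infty$, the two maxima
being attained at $k_0$ and $l_0$. For all $k$ and $l$,
$$
  |h_k|^2\le|M_{kl_0}|\le\Theta e^{-4\mu\rho(k,l_0)},\qquad
  |f_l|^4\le|M_{k_0l_0}||M_{k_0l}|\le\Theta^2e^{-4\mu\rho(l,l_0)}.
$$
So~\eqref{eq:term} holds with $p$ the site of $l_0$.

With the notation of~\eqref{eq:Phi}, for $0\le t\le T$ and $r\le n+s$ let
$$
   M^t_r=YE_T\cdots E_{t+1}\;e_re_r^\top\;E_t\cdots E_1X .
$$
These matrices have rank at most one, and $\sum_rM^t_r=\Gamma$. The nonzero
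$M^0_r$ are the matrices $\Gamma e_ke_k^\top$, and the nonzero $M^T_r$ are
the matrices $e_ke_k^\top\Gamma$. If $E_t$ is diagonal then
$M^t_r=M^{t-1}_r$ for all $r$. If $E_t=\Id+\alpha_te_ie_j^\top$ then
$e_re_r^\top E_t-E_te_re_r^\top=(\delta_{ri}-\delta_{rj})\alpha_te_ie_j^\top$,
and hence
$$
   M^t_r-M^{t-1}_r=(\delta_{ri}-\delta_{rj})\,\alpha_t\,\partial_t\Phi .
$$
So each instruction changes at most two summands. By~\eqref{eq:cE} we also
get $|M^t_r|\le(1+\cc(\cE))|\Gamma|$, whence $\|M^t_r\|_*\le\Theta$.

Start from the column splitting. At each instruction keep the terms of the
unchanged summands, and choose new terms for the changed ones, omitting
those that are zero. After $T$ moves the summands are the
$e_ke_k^\top\Gamma$. With $n$ further moves we replace their terms by those
of the row splitting.
\end{proof}

The second lemma finds the charge of the perturbed matrix. Given $A$
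supported on $S$, let $A'$ agree with $A$ in the rows whose site has first
coordinate less than $m/2$, and with $\bar A$ in the other rows.

\begin{lemma}\label{lem:charge}
Suppose that $A$, $A'$ and their inverses $\Gamma$, $\Gamma'$ all have
$\|\cdot\|_*\le\Theta$. Then $\iota_y(A)\approx\nu$ for all $y\in\Omega$.
\end{lemma}

\begin{proof}
Consider first the expression~\eqref{eq:iotaA} for $\bar A$. For
$z,z'\in\cB_y$ we have $\bar A(z,z')=a(z'-z)$ and, by~\eqref{eq:g}
and~\eqref{eq:Gbar}, $\bar\Gamma(z,z')\approx g(z'-z)$. Therefore
$$
 \iota_y(\bar A)\approx\sum_{\mathbf z}\chi_y(\mathbf z)
 \tr\big(g(z_1-z_0)a(z_2-z_1)\cdots g(z_d-z_{d-1})a(z_0-z_d)\big),
$$
where $\mathbf z$ ranges over $\cB_y^{d+1}$. We may let it range over all of
$(\Z^d)^{d+1}$. Indeed, at most $(2D+3)^{d(d+1)}$ tuples of diameter $D$
have $\chi_y(\mathbf z)\ne0$, each contributes at most $Ce^{-16\mu D}$, and
those not in $\cB_y^{d+1}$ have $D\ge\ell$. Now fix the differences
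$v_b=z_b-z_{b-1}$ and sum over $z_0$. The integer translates of $\omega_y$
add up to the volume form, so $\sum_{z_0}\chi_y(\mathbf z)$ is the signed
volume $\det(v_1,\ldots,v_d)/d!$. Comparing with~\eqref{eq:nu} we get
$\iota_y(\bar A)\approx\nu$.

Let $y^-,y^+\in\Omega$ have the least and the greatest first coordinate. The
nonzero rows of $A-A'$ are at distance more than $\ell$ from $\cB_{y^-}$.
Since $\Gamma'-\Gamma=\Gamma'(A-A')\Gamma$, the rows of $\Gamma'-\Gamma$ with
site in $\cB_{y^-}$ are negligible. By~\eqref{eq:iotaA},
$\iota_{y^-}(A)\approx\iota_{y^-}(A')$. In the same way
$\iota_{y^+}(A')\approx\iota_{y^+}(\bar A)$. Using~\eqref{eq:const} for $A$
and for $A'$,
$$
  \iota_y(A)\approx\iota_{y^-}(A)\approx\iota_{y^-}(A')
  \approx\iota_{y^+}(A')\approx\iota_{y^+}(\bar A)\approx\nu .
  \qedhere
$$
\end{proof}

\proofof{Theorem~\ref{thm:main}}
Apply Proposition~\ref{prop:decay} to $A$ and to $A'$. For large $m$, with
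probability at least $1-1/n$, both matrices and their inverses have
$\|\cdot\|_*\le n^{17}$. We assume this event, which does not refer to any
scheme.

Let $\cE$ be as in the statement and let $K=\max\{\cc(\cE),T,n\}$, which we
may suppose finite. Put $\Theta=K^{19}$ and
$$
   \ell=\big\lfloor m\,(100d)^{-d/(d-1)}(s+1)^{-1/(d-1)}\big\rfloor .
$$
Note that $m\le n^{1/d}\le2m$. If $\ell=0$ then
$n^{1/d}(s+1)^{-1/(d-1)}\le C$, and the claim follows from $K\ge n$ once $c$
is small. So let $\ell\ge1$. Then~\eqref{eq:ell} holds.

Put $\delta=n^{-30d}$ and $G=\Phi-\Gamma$, so that $\|G\|_*\le\delta n^{17}$.
The series $\tilde A=\sum_{j\ge0}A(-GA)^j$ converges to $\Phi^{-1}$, and
$\|\tilde A-A\|_*\le2\delta n^{51}$. In particular
$\|\tilde A\|_*,\|\Phi\|_*\le2n^{17}$. Since $2(1+K)n^{17}\le\Theta$ and
$T+n\le\Theta$, Lemma~\ref{lem:moves} and Proposition~\ref{prop:inv} apply to
$\tilde A$. Together with Lemma~\ref{lem:charge} they give, for any
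$y\in\Omega$,
$$
   \iota_y(\tilde A)\approx0\qquad\mbox{and}\qquad\iota_y(A)\approx\nu .
$$
By~\eqref{eq:iotaA}, $\iota_y(A)$ is a sum of at most $n^{d+1}$ products of
$d+1$ entries of $A$ and $\Gamma$, with coefficients in $[-1,1]$. Passing to
$\tilde A$ and $\Phi$ changes each entry by at most $\delta n^{51}$, and all
entries involved are bounded by $n^{17}$. Since $30d\ge18d+53$,
$$
  |\iota_y(\tilde A)-\iota_y(A)|\le(d+1)\,n^{18d+52}\,\delta
  \le\frac{d+1}{n}\le\frac{|\nu|}2
$$
for large $m$, where we used Proposition~\ref{prop:nu}. We conclude that
$|\nu|/2\le K^Ce^{-\mu\ell}$. As $\nu$ is a nonzero constant and $K\ge n$,
this gives $\ln K\ge c\,\ell$, and the theorem follows.
\eproof

\begin{corollary}\label{cor:space}
Let $0<\delta<1$ and take $d>1/\delta$ in Theorem~\ref{thm:main}. Put
$\eta=\frac{\delta d-1}{d(d-1)}>0$. For any fixed $k$ and all large $m$, with
probability at least $1-1/n$, every scheme that computes $A^{-1}$ with
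length at most $n^k$ and at most $n^{1-\delta}$ spare registers has
$\cc(\cE)\ge\exp(c\,n^{\eta})$.
\end{corollary}

\begin{proof}
Use $s+1\le2n^{1-\delta}$ in Theorem~\ref{thm:main}. For large $m$ the
resulting bound exceeds both $n$ and $n^k$.
\end{proof}

The exponent $1-\delta$ cannot be replaced by $1$. Of course, with $n$ spare
registers one can multiply by $A^{-1}$ if its entries are already known. The
following first-order form of Skeel's observation~\cite{Skeel80} shows that
$A$ and any pair of triangular factors are enough.

\begin{proposition}\label{prop:refine}
Let $A$ be invertible and $\Pi A\Pi'=LU$. Substitution followed by one step
of iterative refinement is a scheme $\cE$ that computes $A^{-1}$ with length
$\Oh(n^2)$, with $n$ spare registers, and with $\cc(\cE)=\ci(A)$.
\end{proposition}

\begin{proof}
Copy $b$ to the spare registers and overwrite the copy with $x=A^{-1}b$ by
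substitution. Overwrite $b$ with $b-Ax$, apply substitution to this vector,
and add the result to $x$. As a function of the constants,
$\Phi=G_1+G_2(\Id-AG_1)$, where $G_1$, $A$ and $G_2$ depend on disjoint sets
of constants. At the exact values $G_1=G_2=\Gamma$, so
$$
  \dd\Phi=(\Id-\Gamma A)\,\dd G_1+\dd G_2\,(\Id-A\Gamma)-\Gamma\,\dd A\,\Gamma
  =-\Gamma\,\dd A\,\Gamma .
$$
Hence $\sum_t|\alpha_t\partial_t\Phi|=|\Gamma||A||\Gamma|$.
\end{proof}

\section{Determinants and linear equations}\label{sec:pos}

For the other two problems studied in~\cite{ChC13} there is no such
obstruction. The result below combines known ideas, and we include it to
complete the picture. It asserts only that a good ordering exists.

\begin{proposition}\label{prop:pos}
Let $A$ be invertible and suppose that $x=A^{-1}b$ has no zero component.
There is a row order, depending on $(A,b)$, with which Gaussian elimination
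computes $x$ and $\det A$ with
$$
   \LoP\le\log_{10}\big(6n^5\,\cc(A,b)\big)+o(1)
   \qquad\mbox{as $\emac\to0$.}
$$
\end{proposition}

If $\sigma>0$, $A\sim N_S(\bar A,\sigma^2\Id)$ is as in the Introduction and
$b\sim N(\bar b,\sigma^2\Id)$ is independent of $A$ with
$\|\bar b\|_\infty\le1$, the hypothesis holds almost surely. Moreover
$\bE\ln\cc(A,b)\le\ln\frac{1+\sigma}\sigma+\Oh(\log n)$
by~\cite[Theorem~4]{ChC13}.

We need a row order with polynomial growth (see~\cite{ShUr}), in the
following form.

\begin{lemma}\label{lem:growth}
Every invertible $B\in\R^{n\times n}$ has a factorization $\Pi B=LU$ with
$\big\||L||U|\big\|_{\max}\le2n^3\|B\|_{\max}$.
\end{lemma}

\begin{proof}
Write $B=OR$ with $O$ orthogonal and $R$ upper triangular, and put
$[k]=\{1,\ldots,k\}$. The weights $(\det O_{I,[k]})^2$ on the $k$-subsets $I$
of $[n]$ form the determinantal probability measure of the span of the first
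$k$ columns of $O$. R.~Lyons~\cite[Theorem~6.2]{Lyons} proved that the
determinantal measure of a subspace is stochastically dominated by that of
any larger subspace. Equivalently, the two can be coupled so that the first
set is contained in the second. Gluing these couplings gives a random chain
$I_1\subset\cdots\subset I_n$ with the above marginals.

Let $O_k=O_{I_k,[k]}$, which is almost surely invertible. As in~\cite{AvBo},
Cramer's rule and the Cauchy--Binet formula give
$$
 \bE\|O_k^{-1}\|_F^2\le\sum_{|I|=k}\ \sum_{i\in I,\ j\le k}
 (\det O_{I\setminus\{i\},[k]\setminus\{j\}})^2=k(n-k+1)\le n^2 .
$$
So some chain has $\|O_k^{-1}\|_2\le n^{3/2}$ for all $k$. Order the rows by
this chain. The first $k$ steps of elimination subtract from $B$ the matrix
$$
  B_{[n],[k]}\,B_{I_k,[k]}^{-1}\,B_{I_k,[n]}
  =O_{[n],[k]}\,O_k^{-1}\,B_{I_k,[n]},
$$
whose entries are at most $n^2\|B\|_{\max}$ in absolute value. Taking
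differences, $|l_{ik}u_{kj}|\le2n^2\|B\|_{\max}$ for all $i,j,k$. Now sum
over $k$.
\end{proof}

\proofof{Proposition~\ref{prop:pos}}
Following~\cite{Skeel79}, let $D_1$ and $D_2$ be the diagonal matrices with
diagonals $|A||x|$ and $|x|$, and let $B=D_1^{-1}AD_2$. Then
$\|B\|_\infty=1$ and $1\le\|B^{-1}\|_\infty\le\cc(A,b)$. Take $\Pi$ from
Lemma~\ref{lem:growth} applied to $B$, and factor $\Pi A=LU$. Triangular
factorization commutes with diagonal scaling, so the entries of
$D_1^{-1}\Pi^\top|L||U|D_2$ are at most $2n^3$.

By~\cite[Theorems~9.3 and~9.4]{Higham}, the computed factors are exact for
$\Pi(A+E)$ and the computed solution $\hat x$ satisfies $(A+E')\hat x=b$,
where, up to terms $o(\emac)$,
$$
  |E|\le n\,\emac\,\Pi^\top|L||U|,\qquad
  |E'|\le3n\,\emac\,\Pi^\top|L||U| .
$$
To first order, the relative error of $\hat x$ is therefore at most
$\|B^{-1}\|_\infty\|D_1^{-1}E'D_2\|_\infty\le6n^5\cc(A,b)\emac$. That of the
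computed product of the pivots is at most
$|\tr(B^{-1}D_1^{-1}ED_2)|+n\emac\le(2n^5\cc(A,b)+n)\emac$.
\eproof

\section{On the accuracy of Gaussian elimination}

It remains to deduce the statements in the Introduction.

\proofof{Theorem~\ref{thm:LU}}
Take $d=5$, so that $q=8$. The stated properties of $\bar A$ were shown in
Section~\ref{sec:family}. If $\Pi A\Pi'=LU$, forward and back substitution
form a scheme $\cE$ that computes $A^{-1}$ with $s=0$ and $T\le n^2$. The
permutations are absorbed in $X$ and $Y$. The constants are the $-l_{ij}$
with $i>j$, the $-u_{ij}$ with $i<j$, and the $1/u_{ii}$, each used once.
Changing the sign of a variable or inverting it does not
affect~\eqref{def:c}, so $\cc(\cE)=\ci(L,U)$. Theorem~\ref{thm:main} gives
$\max\{\ci(L,U),n^2\}\ge\exp(c\,n^{1/5})$, and for large $m$ the right side
exceeds $n^2$.
\eproof

\proofof{Corollary~\ref{cor:LU}}
Keep the scheme above, and let $(k,l)$ be an entry at which the maximum
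defining $\cc(\cE)$ is attained. Let the factorization and all additions be
exact. In the computation of column $l$, give the multiplication or division
in the $t$th instruction the relative error $\delta_t=\pm\emac$, with
independent fair signs. The error in the entry $\gamma_{kl}$ is a polynomial
in the $\delta_t$, affine in each, with linear part
$\sum_t\delta_t\alpha_t\partial_t\Phi_{kl}$. Distinct monomials are
orthogonal, so the mean square of this error is at least
$$
  \emac^2\sum_t(\alpha_t\partial_t\Phi_{kl})^2
  \ge\frac{\emac^2}{T}\Big(\sum_t|\alpha_t\partial_t\Phi_{kl}|\Big)^2 .
$$
Some choice of signs thus produces a relative error of at least
$\emac\cc(\cE)/\sqrt T$. Hence
$\LoP\ge\log_{10}\ci(L,U)-\log_{10}n$, and Theorem~\ref{thm:LU} applies.
\eproof

The same two proofs apply to other direct methods. The row operations of
Gauss--Jordan elimination need no spare register. A Householder reflection or
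a Givens rotation can be applied with one. So, on the matrices of
Theorem~\ref{thm:LU} and with the same probability, these methods also lose
$\Omega(n^{1/5})$ digits in the standard model, however they are pivoted.

When $A^{-1}$ has no zero entry, Proposition~\ref{prop:pos} applies to each
$b=e_l$, and $\cc(A,e_l)\le\ci(A)+1$. Every column of the inverse then has an
ordering that suits it. What the winding number forbids is one ordering that
suits them all. We do not know the largest exponent that can replace $1/5$ in
Theorem~\ref{thm:LU} for some family of patterns, nor whether the obstruction
can occur in the centred model $\bar A=0$ of~\cite{ChC09}.

\end{document}
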